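# The Exact Limit of Convex Tensor Decomposition for Random Tensors of Proportional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantees of Tomioka, Suzuki, Hayashi and Kashima for convex tensor decomposition can be improved by changing the regularizer. We work in the random model of their experiments (Gaussian core, Haar factors), with fixed order $K\ge3$ and with all dimensions and ranks growing proportionally. Let $p$ be the size of the core divided by the size $N$ of the tensor. We prove that, with high probability, no convex regularizer chosen in advance recovers the tensor from $(2p-p^2-\varepsilon)N$ Gaussian measurements. Conversely, for every fixed $\varepsilon>0$ we construct a norm that succeeds with $(2p-p^2+\varepsilon)N$ measurements. The norm is a semidefinite program of polynomial size and needs only a lower bound on the rank-to-dimension ratios. The same constant is the optimal normalized mean squared error of convex denoising in the small-noise limit. For balanced tensors, the normalized rank $\bar r$ is thus replaced by $2\bar r^K-\bar r^{2K}$, and by nothing smaller.

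## 1 Introduction

Data indexed by several variables, such as subject, sensor and time, form a tensor. The Tucker decomposition describes such a tensor by a small core and one factor matrix per mode. Fitting it directly is a non-convex problem, so convex surrogates for the mode-$k$ ranks have received much attention.

Tomioka et al. [21] analyzed the overlapped Schatten 1-norm, which averages the nuclear norms of the unfoldings. They bounded both the mean squared error and the sufficient fraction of Gaussian measurements in terms of the *normalized rank* $\bar r$. For an $n\times\cdots\times n$ tensor of order $K$ and rank $(r,\dots,r)$, this is $r/n$. In their experiments $\bar r$ is a moderate constant. When $\bar r$ is fixed and $K\ge 3$, the number of parameters per entry tends to $\bar r^K$, which can be much smaller than $\bar r$.

Mu et al. [14] proved that the order $\bar r$ is necessary for weighted sums of the mode-$k$ nuclear norms. They also reached the order $\bar r^{\lfloor K/2\rfloor}$ with a more balanced unfolding. For $K=3$, Raskutti et al. [17] obtained an error bound of order $\bar r^2$ with the tensor nuclear norm, which is NP-hard to compute [9]. They remarked that they knew no convex regularizer matching the minimax rate. Zheng and Tomioka [23] improved the denoising guarantee with a norm built from the observed data. Optimality over whole classes of convex regularizers has been studied for symmetric penalties on vectors [6] and for criteria based on restricted isometry [22].

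In this paper we find the best performance of a convex regularizer that is fixed before the data are seen. We consider the random tensors of [21], with $K\ge3$ and with dimensions and ranks growing proportionally. The answer is

$$m^*=2p-p^2,\qquad p=\prod_{k=1}^K\frac{r_k}{n_k}.$$

It is the optimal small-noise error in (i) noisy tensor decomposition and the optimal sampling fraction in (ii) random Gaussian design. The lower bound covers every finite convex function, including intractable ones that know the ranks. The upper bound is attained, up to any fixed $\varepsilon$, by an explicit semidefinite norm of polynomial size. Convexity therefore costs exactly a factor $2-p$ over the parameter count, and polynomial size costs nothing more.

The curve $2p-p^2$ is known as the large-block limit of block soft thresholding [8], where the candidate subspaces are unions of fixed orthogonal blocks. Here they form a continuum. Our norm relaxes a Tucker analogue of the $k$-support norm [2] and the $(k,q)$-trace norm [19]. Earlier sum-of-squares tensor norms [3, 18] relax the set of rank-one tensors, whereas ours relaxes products of projections. The symmetrization in its analysis comes from work on extendible quantum states [13] and on certificates for random tensors [4]; see [12] for logarithm-free bounds when the entries are independent. The passage from subdifferentials to statistical guarantees follows [1, 7, 15, 20].

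## 2 Notation

In this section we fix the model, define the norm, and prove a Hölder-like inequality for it.

We identify tensors in $\mathbb R^{n_1\times\cdots\times n_K}$ with vectors of length $N=\prod_kn_k$, and put $n=\max_kn_k$. The mode-$k$ unfolding of $X$ is $X_{(k)}$, and $X\times_kA$ is the tensor with unfolding $AX_{(k)}$. We write $\|\cdot\|_F$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and set $\|X\|_\infty=\max_k\|X_{(k)}\|$. Let $R=\prod_kr_k$, so that $p=R/N$.

The true tensor $W^*$ is generated as in [21, Section 4]. An $r_1\times\cdots\times r_K$ standard Gaussian core is multiplied in each mode by an independent Haar matrix $U_k$ with orthonormal columns. Put $Q_k=U_kU_k^\top$ and $Q=Q_1\otimes\cdots\otimes Q_K$. Given $Q$, the tensor $W^*$ is standard Gaussian in the range of $Q$.

**Assumption 1** (Proportional ranks). *The order $K\ge3$ and $\rho>0$ are fixed, $n\to\infty$, and $\rho n\le r_k\le n_k$ for every $k$.*

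"With high probability" means with probability tending to one, including over the draw of $W^*$. The letter $C$ denotes constants that depend only on $K$.

A *regularizer* is a deterministic convex function $f:\mathbb R^N\to\mathbb R$, which may depend on the dimensions and ranks. Its descent cone at $W^*$ is

$$\mathcal D=\{\Delta: f(W^*+t\Delta)\le f(W^*)\text{ for some }t>0\},$$

and $\mathcal D^\circ$ is the polar cone. For a standard Gaussian tensor $G$ independent of $W^*$, the statistical dimension is $\delta=\mathbb E_G\operatorname{dist}^2(G,\mathcal D^\circ)$. A 1-Lipschitz function of $G$ has variance at most one. Hence, for any nonempty closed set $\mathcal C$ determined by $W^*$,

$$\operatorname{dist}(G,\mathcal C)=\big(\mathbb E_G\operatorname{dist}^2(G,\mathcal C)\big)^{1/2}+O_p(1).\tag{1}$$

**The norm.** Fix an integer $\ell\ge1$ and $\eta\in(0,1]$, and let $L=2\ell+K$. Let $P_1,\dots,P_K$ be symmetric matrices of indeterminates, with $P_k$ of size $n_k$, and put $P=P_1\otimes\cdots\otimes P_K$.

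For an integer vector $s$ with $1\le s_k\le n_k$, let $\mathcal E(s)$ be the cone of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2L$ such that:

- $\tilde{\mathbb E}[q^2]\ge0$ whenever $\deg q\le L$;
- $\tilde{\mathbb E}[qg]=0$ whenever $\deg(qg)\le2L$ and $g$ is $\operatorname{tr}P_k-s_k$ or an entry of $P_k^2-P_k$.

We call $\tilde{\mathbb E}$ a *pseudo-expectation of rank $s$* if also $\tilde{\mathbb E}[1]=1$. Evaluation at orthogonal projections of ranks $s_k$ is an example. A nonnegative quadratic form is a sum of squares. So for polynomial vectors $u,u'$ of degree at most $L$ and a constant matrix $B$,

$$|\tilde{\mathbb E}\langle u,Bu'\rangle|\le\|B\|\,\big(\tilde{\mathbb E}\|u\|_F^2\;\tilde{\mathbb E}\|u'\|_F^2\big)^{1/2}.\tag{2}$$

Write $R_s=\prod_ks_k$ and $b_s=(1+\eta)R_s+\eta N$. We define

$$\Phi(W)=\inf\left\{\frac12\Big(t+\sum_sb_s\tilde{\mathbb E}_s[1]\Big):\ \tilde{\mathbb E}_s\in\mathcal E(s),\ \begin{pmatrix}t&W^\top\\W&\sum_s\tilde{\mathbb E}_s[P]\end{pmatrix}\succeq0\right\}.\tag{3}$$

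The sums run over all $N$ choices of $s$. For fixed $K$ and $\ell$, this is a semidefinite program of size polynomial in $n$. The true ranks do not appear in it.

**Lemma 1.** *The function $\Phi$ is a norm. A tensor $S$ belongs to $\partial\Phi(W^*)$ if $QS=\sqrt{b_r}\,W^*/\|W^*\|_F$ and*

$$\tilde{\mathbb E}\langle S,PS\rangle\le b_s\quad\text{for every $s$ and every pseudo-expectation of rank $s$.}\tag{4}$$

*Proof.* The constraints in (3) define a convex cone that is invariant under $W\mapsto-W$. So $\Phi$ is even and sublinear.

Suppose that $W\neq0$ lies in the range of a product of projections of ranks $s$. Take $\tilde{\mathbb E}_s$ to be $\|W\|_F/\sqrt{b_s}$ times evaluation at these projections, the other functionals zero, and $t=\sqrt{b_s}\|W\|_F$. This gives $\Phi(W)\le\sqrt{b_s}\|W\|_F$. In particular, $\Phi$ is finite.

The matrix $\tilde{\mathbb E}_s[P]=\tilde{\mathbb E}_s[P^2]$ is positive semidefinite with trace $R_s\tilde{\mathbb E}_s[1]$, so it vanishes if $\tilde{\mathbb E}_s[1]=0$. If $S$ satisfies (4), testing the block matrix against $(1,-S)$ therefore gives $\langle S,W\rangle\le\Phi(W)$ for all $W$. Every unit vector satisfies (4), by the trace identity. Hence $\Phi\ge\|\cdot\|_F$, and $\Phi$ is a norm.

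Finally, the condition on $QS$ gives $\langle S,W^*\rangle=\sqrt{b_r}\|W^*\|_F\ge\Phi(W^*)$. So $S$ is a subgradient. $\square$

To verify (4), we expand $P$ around $Q$. Put $D_k=P_k-Q_k$. For a pseudo-expectation, let

$$\omega=\max_k\tilde{\mathbb E}\|D_k\|_F^2.$$

A *second-order term* is a product $\Lambda=\Lambda_1\otimes\cdots\otimes\Lambda_K$ in which $\Lambda_j=D_j$ and $\Lambda_k=D_k$ for two distinct modes, and $\Lambda_i\in\{P_i,Q_i\}$ in the other modes.

For an $N\times N$ matrix $\Xi$, let $\nu(\Xi)$ be the smallest number such that

$$|\tilde{\mathbb E}\langle\Xi,\Lambda\rangle|\le\nu(\Xi)\,\omega$$

for all second-order terms and all pseudo-expectations of all ranks.

**Lemma 2.** *For all tensors $X,Y$ we have $\nu(XY^\top)\le\|X\|_\infty\|Y\|_\infty$. In particular, $\nu$ is a finite seminorm.*

*Proof.* Write $\langle X,\Lambda Y\rangle=\langle X\times_jD_j,\ A(Y\times_kD_k)\rangle$, where $A$ applies the remaining factors. Modulo the constraints we have $A^2=A$, and so $\|w\|_F^2-\|Aw\|_F^2=\|(I-A)w\|_F^2$. By (2), the quantity $|\tilde{\mathbb E}\langle X,\Lambda Y\rangle|^2$ is thus at most

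$$\tilde{\mathbb E}\|D_jX_{(j)}\|_F^2\cdot\tilde{\mathbb E}\|D_kY_{(k)}\|_F^2\le\|X\|_\infty^2\|Y\|_\infty^2\,\omega^2.\qquad\square$$

## 3 Theory

We first prove two geometric statements: every regularizer has a large descent cone, and $\Phi$ has a subgradient close to a Gaussian tensor. Sections 3.2 and 3.3 turn them into matching statistical bounds.

### 3.1 Main result

We observe $y=\mathfrak X(W^*)+\xi\in\mathbb R^M$, where $\mathfrak X$ is linear and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent noise. As in [21], the estimate $\hat W$ solves

$$\operatorname*{minimize}_W\quad\frac1{2M}\|y-\mathfrak X(W)\|_2^2+\lambda f(W).\tag{5}$$

The lower bound compares $W^*$ with other projections of one Gaussian tensor. A non-negligible share of them have no larger penalty, and convexity passes this property to their average.

**Theorem 1.** *Suppose that $K$ is fixed, $\min_kn_k\to\infty$ and $R\to\infty$. For every sequence of regularizers, both $\operatorname{dist}^2(G,\mathcal D^\circ)$ and $\delta$ are at least $m^*N-o_p(R)$.*

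*Proof.* Realize $W^*=QH$ with $H$ standard Gaussian and independent of $Q$, and put $H_\perp=H-W^*$. Let $Q',Q''$ be independent copies of $Q$. Note that $\mathbb EQ'=pI$.

*Step 1: a descent direction.* Let $\mathcal A$ be the event $f(Q'H)\le f(QH)$, and let $q=\mathbb P(\mathcal A\mid H,Q)$. Given $H$, the two penalties are independent and identically distributed. Hence $\mathbb P(q\le u)\le u$, and $1/q=O_p(1)$. Define

$$X=q^{-1}\mathbb E_{Q'}[1_{\mathcal A}Q'H],\qquad E=X-pH.$$

Jensen's inequality gives $f(X)\le f(W^*)$. Therefore

$$\Delta:=X-W^*=pH_\perp-(1-p)W^*+E\in\mathcal D.$$

*Step 2: the term $E$ is negligible.* With $B=(Q'-pI)(Q''-pI)$, we have

$$\|E\|_F^2\le q^{-2}\,\mathbb E_{Q',Q''}|H^\top BH|,\qquad|\langle H,E\rangle|\le q^{-1}\,\mathbb E_{Q'}|H^\top(Q'-pI)H|.$$

The matrix $Q'-pI$ has trace zero, spectral norm at most one, and squared Frobenius norm at most $R$. So $\langle H,E\rangle=O_p(\sqrt R)$ and

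$$\mathbb E(H^\top BH)^2\le\mathbb E(\operatorname{tr}B)^2+2R.$$

Here $\operatorname{tr}B=\operatorname{tr}(Q'Q'')-pR$ has mean zero. The ratio $\operatorname{tr}(Q'Q'')/R$ is the product of the independent $[0,1]$-valued variables $\operatorname{tr}(Q_k'Q_k'')/r_k$. Each of these is constant if $r_k=n_k$, and otherwise an average of $\mathrm{Beta}(r_k/2,(n_k-r_k)/2)$ variables. Its variance is thus at most $1/(2n_k)$. The Efron–Stein inequality gives $\mathbb E(\operatorname{tr}B)^2\le R^2\sum_k1/(2n_k)$. Hence $\|E\|_F^2=o_p(R)$.

We also have $\|W^*\|_F^2=R+o_p(R)$ and $p\|H_\perp\|_F^2=(1-p)R+o_p(R)$. Using $\langle H_\perp,E\rangle=\langle H,E\rangle-\langle W^*,E\rangle$, we obtain

$$\langle H_\perp,\Delta\rangle=(1-p)R+o_p(R),\qquad\|\Delta\|_F^2=(1-p)R+o_p(R).\tag{6}$$

*Step 3: the core directions.* The restriction of $f$ to the range $V$ of $Q$ is almost surely differentiable at $W^*$. If its gradient is nonzero, $\mathcal D$ contains an open half-space of $V$. If the gradient is zero, $W^*$ lies in the convex set of minimizers of $f|_V$. It then lies almost surely in the interior of that set, so $V\subset\mathcal D$. In both cases there is a hyperplane $V_1$ of $V$, determined by $(Q,W^*)$, that is orthogonal to $\mathcal D^\circ$.

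Let $G_0$ be a fresh standard Gaussian vector in $V$, and let $G_1$ be its projection onto $V_1$. Then $G=G_0+H_\perp$ is standard Gaussian and independent of $(Q,W^*)$. Every $S\in\mathcal D^\circ$ satisfies $\langle S,G_1+\Delta\rangle\le0$, and so

$$\|G-S\|_F^2\ge2\langle G,G_1+\Delta\rangle-\|G_1+\Delta\|_F^2.$$

Now $\|G_1\|_F^2=R+o_p(R)$, while $\langle G_0,\Delta\rangle$ and $\langle G_1,\Delta\rangle$ are $O_p(\sqrt R)$. By (6), the right-hand side is $R+(1-p)R+o_p(R)=m^*N+o_p(R)$. The claim for $\delta$ follows from (1). $\square$

For the upper bound we must show that $\nu$ is small on Gaussian noise. Lemma 2 gives the order $n^{K-1}$, and we need this order with an arbitrarily small constant. No logarithmic factor can be lost. We use three known facts.

**(A) Haagerup–Thorbjørnsen inequality** ([11]; see [16] for this form). If $F_j$ are independent $d\times d$ standard Gaussian matrices and $B_j$ are fixed $J\times J$ matrices, then

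$$\mathbb E\Big\|\sum_jF_j\otimes B_j\Big\|\le C\big(\sqrt d+\sqrt{\log J}\big)\max\Big\{\Big\|\sum_jB_j^\top B_j\Big\|,\Big\|\sum_jB_jB_j^\top\Big\|\Big\}^{1/2}.$$

The real case follows from the complex case by Jensen's inequality.

**(B) Norm universality** ([5], applied to the self-adjoint dilation). Let $Z$ be a sum of independent centered $J\times J$ matrices, each of norm at most $a$. Let $Z_{\mathrm g}$ be the centered Gaussian matrix with the same covariance of entries. Put

$$\varsigma^2=\max\{\|\mathbb EZ^\top Z\|,\|\mathbb EZZ^\top\|\},\qquad\varsigma_*^2=\sup_{\|u\|_2=\|w\|_2=1}\mathbb E\langle u,Zw\rangle^2.$$

Then, with $t=\log(2J)$,

$$\mathbb E\|Z\|\le\mathbb E\|Z_{\mathrm g}\|+C\big(\varsigma_*t^{1/2}+a^{1/3}\varsigma^{2/3}t^{2/3}+at\big).$$

**(C) Decoupling.** Let $T$ be a bilinear map into a seminormed space, and let $g,g'$ be independent copies of a centered Gaussian vector. Then

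$$\mathbb E\|T(g,g)-\mathbb ET(g,g)\|\le2\,\mathbb E\|T(g,g')\|.$$

This follows from Jensen's inequality and the substitution $(g\pm g')/\sqrt2$.

The small constant comes from the following lifting. Let $\mathcal H=\mathbb R^n\otimes\mathbb R^n$ and $\mathcal H'=\mathbb R^d\otimes\mathbb R^d$. For matrices $F,F'$ acting on $\mathbb R^n\otimes\mathbb R^d$, regard $F\otimes F'$ as acting on the last two factors of

$$\mathcal H^{\otimes(\ell-1)}\otimes\mathcal H^{\otimes(\ell-1)}\otimes\mathcal H\otimes\mathcal H'.$$

Let $\Sigma_1$ be the average of all permutations of the $\ell$ copies of $\mathcal H$ formed by the first group and the last copy. Define $\Sigma_2$ in the same way with the second group. Both are orthogonal projections. Put

$$\mathcal L(F,F')=\Sigma_1(F\otimes F')\Sigma_2.$$

Let $x,\bar x\in\mathcal H$ and $z,\bar z\in\mathcal H'$ be polynomial vectors, of degrees at most $1$ and $K-2$ respectively. Suppose that $\|x\|_F^2=\|\bar x\|_F^2=1$ modulo the constraints. The vectors

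$$x^{\otimes(\ell-1)}\otimes\bar x^{\otimes(\ell-1)}\otimes x\otimes z\quad\text{and}\quad x^{\otimes(\ell-1)}\otimes\bar x^{\otimes(\ell-1)}\otimes\bar x\otimes\bar z$$

have degree at most $L$ and are fixed by $\Sigma_1$ and $\Sigma_2$ respectively. Applying (2) to them gives

$$\big|\tilde{\mathbb E}\langle x\otimes z,(F\otimes F')(\bar x\otimes\bar z)\rangle\big|\le\|\mathcal L(F,F')\|\,\big(\tilde{\mathbb E}\|z\|_F^2\;\tilde{\mathbb E}\|\bar z\|_F^2\big)^{1/2}.\tag{7}$$

**Lemma 3.** *Let $F'$ be fixed, let $n\le d\le n^K$, and let $n$ be large in terms of $K$ and $\ell$.*

1. *If $F$ is standard Gaussian, then $\mathbb E\|\mathcal L(F,F')\|\le C\sqrt{nd/\ell}\,\|F'\|$.*
2. *Let $K=2h+1\ge3$ and $nd=n^{2h}$. Let $G_1,\dots,G_n$ be independent $n^h\times n^h$ standard Gaussian matrices, and set*
$$F_{(\alpha,\beta),(\bar\alpha,\bar\beta)}=\sum_{c=1}^n(G_c)_{\alpha\bar\beta}(G_c)_{\bar\alpha\beta}.\tag{8}$$
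*Then $\mathbb E\|\mathcal L(F,F')\|\le C\ell^{-1/2}n^{K/2}\|F'\|$.*

*Proof.* We may assume $\|F'\|=1$.

For part 1, write $F=\sum_{i,j\le n}E_{ij}\otimes F^{ij}$, where $E_{ij}$ are matrix units and the $F^{ij}$ are independent $d\times d$ Gaussian matrices. Then $\mathcal L(F,F')=\sum F^{ij}\otimes B_{ij}$ with $B_{ij}=\Sigma_1E_{ij}F'\Sigma_2$. Here $E_{ij}$ and $F'$ act on different factors.

The sum $\sum_{ij}E_{ji}\Sigma_1E_{ij}$ is the identity tensored with the partial trace of $\Sigma_1$ over one factor $\mathbb R^n$. The partial trace of a permutation of tensor factors is $n$ times a permutation if the traced factor is fixed, and is a permutation otherwise. A fraction $1/\ell$ of the permutations in $\Sigma_1$ fix that factor. Hence

$$\Big\|\sum_{ij}B_{ij}^\top B_{ij}\Big\|\le\frac n\ell+1.$$

The same argument with $\Sigma_2$ bounds $\sum B_{ij}B_{ij}^\top$. The logarithm of the dimension is $O(\log n)$, so (A) proves part 1.

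For part 2, we have $\mathbb EF=nI$, which contributes at most $n=o(n^{K/2})$. By (C), it suffices to treat the matrix $F^\circ$ obtained by replacing the second $G_c$ in (8) with an independent copy $H_c$.

Replace each $G_c$ and $H_c$ by zero when its norm exceeds $3n^{h/2}$. These events have exponentially small probability, so the expectation changes by $o(1)$. By symmetry under signed permutations of rows and columns, the entries of $F^\circ$ are still centered and uncorrelated, with a common variance at most $n$.

Apply (B) to $Z=\mathcal L(F^\circ,F')$. Its $c$th summand has norm at most $\|G_c\|\|H_c\|\le9n^h$, and $\varsigma^2\le n\cdot n^{2h}=n^K$. To bound $\varsigma_*$, split $\Sigma_1u$ and $\Sigma_2w$ into blocks $u_i$ and $w_j$ according to the row and column indices of $F^\circ$. Then

$$\mathbb E\langle u,Zw\rangle^2\le n\sum_{ij}\|u_i\|_2^2\|w_j\|_2^2\le n.$$

The error term in (B) is therefore $O(n^{K/2-1/6}\log n)$. Part 1 gives $\mathbb E\|Z_{\mathrm g}\|\le C\sqrt n\sqrt{n^{2h}/\ell}$, which proves part 2. $\square$

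**Lemma 4.** *Let $K\ge3$, fix $Q$, and let $G,G'$ be independent standard Gaussian tensors. For $n$ large in terms of $K$ and $\ell$,*

$$\mathbb E\,\nu(GG'^\top)\le C\ell^{-1/4}n^{K-1}.$$

*Proof.* Pad every $\Lambda_i$ with zeros and extend $G,G'$, so that all modes have size $n$. It suffices to treat one pair of modes $j,k$ carrying $D_j,D_k$. We call the other modes *projection modes*. In each of them, $\|\Lambda_i\|_F^2$ equals a constant in $[1,n]$ modulo the constraints. The random matrices below depend only on $G,G',j,k$, so the bounds are uniform over ranks and pseudo-expectations.

*Even order, $K=2h$.* Split the modes into two groups of size $h\ge2$, one containing $j$ and the other containing $k$. List a projection mode first in each group. Let $F,F'$ be the corresponding square unfoldings of $G,G'$, and let $\Lambda^{(1)},\Lambda^{(2)}$ be the products of the factors in the two groups. Viewing these products as vectors,

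$$\langle G,\Lambda G'\rangle=\langle\Lambda^{(1)},(F\otimes F')\Lambda^{(2)}\rangle.$$

Write $\Lambda^{(1)}=x\otimes z$ and $\Lambda^{(2)}=\bar x\otimes\bar z$, where $x,\bar x$ are the normalized first factors. Then $\tilde{\mathbb E}\|z\|_F^2$ and $\tilde{\mathbb E}\|\bar z\|_F^2$ are at most $n^{h-1}\omega$. By (7),

$$|\tilde{\mathbb E}\langle G,\Lambda G'\rangle|\le n^{h-1}\|\mathcal L(F,F')\|\,\omega.$$

Since $\mathbb E\|F'\|\le2n^{h/2}$, Lemma 3(1) gives $\mathbb E\|\mathcal L(F,F')\|\le C\ell^{-1/2}n^h$, as required.

*Odd order, $K=2h+1$.* Slice $G$ and $G'$ along mode $k$. Arrange the slices as $n^h\times n^h$ matrices $G_c,G'_c$, listing a projection mode first. Let $\Lambda^-=\bigotimes_{i\ne k}\Lambda_i$ and $\mu_{cc'}=\langle G_c,\Lambda^-G'_{c'}\rangle$. Then $\langle G,\Lambda G'\rangle=\langle D_k,\mu\rangle$.

Define $F$ and $F'$ from the two families of slices by (8). The matrix $\Lambda^-$ is a Kronecker product across the row and column modes of the slices. So in the expansion of $\|\mu\|_F^2$ we may exchange the column indices between its two copies, which gives

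$$\|\mu\|_F^2=\langle\Lambda^-,(F\otimes F')\Lambda^-\rangle.$$

Write $\Lambda^-=x\otimes z$ with $x$ the normalized first factor, so that $\tilde{\mathbb E}\|z\|_F^2\le n^{K-2}\omega$. By (2) and (7),

$$|\tilde{\mathbb E}\langle G,\Lambda G'\rangle|\le\big(\omega\,\tilde{\mathbb E}\|\mu\|_F^2\big)^{1/2}\le\big(n^{K-2}\|\mathcal L(F,F')\|\big)^{1/2}\omega.$$

Lemma 3(2), used with $\ell=1$ and the identity as second argument, gives $\mathbb E\|F'\|\le Cn^{K/2}$. A second use, conditionally on $F'$, gives $\mathbb E\|\mathcal L(F,F')\|\le C\ell^{-1/2}n^K$. Jensen's inequality completes the proof. $\square$

We can now construct the subgradient.

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $\eta\in(0,1]$ and $\ell\ge C_0\eta^{-4}\rho^{-8K}$, where $C_0$ is a sufficiently large constant depending only on $K$. Then, for $\kappa\in[0,1]$,*

$$\frac1N\operatorname{dist}^2\big(G,\kappa\,\partial\Phi(W^*)\big)\le p+\kappa^2p+(1-\kappa)^2(1-p)+2\eta+o_p(1).\tag{9}$$

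*At $\kappa=1-p$ the right-hand side is $m^*+2\eta+o_p(1)$.*

*Proof.* Condition on $Q$. Put $\Theta_k=(I-Q_k)G_{(k)}(W^*_{(k)})^+$, where $+$ denotes the pseudo-inverse, and define

$$S=\sqrt{b_r}\,\frac{W^*}{\|W^*\|_F}+(I-Q)G-\sum_kW^*\times_k\Theta_k.$$

The restriction of $G_{(k)}$ to the row space of $W^*_{(k)}$ is an $n_k\times r_k$ Gaussian matrix. Since $K\ge3$, all nonzero singular values of $W^*_{(k)}$ are $(1+o_p(1))\sqrt{R/r_k}$. It follows that $\|\Theta_k\|=o_p(1)$ and $\|W^*\times_k\Theta_k\|_F^2=O_p(n^2)=o_p(N)$. Therefore

$$\|G-\kappa S\|_F^2=R+\kappa^2b_r+(1-\kappa)^2(N-R)+o_p(N).$$

As $b_r\le R+2\eta N$, Lemma 1 reduces the theorem to showing that (4) holds with high probability.

Let $v=b_r/R\le3\rho^{-K}$. The tensor $S_0=\sqrt v\,W^*+(I-Q)G$ is Gaussian with covariance $\Gamma=I+(v-1)Q$. With high probability $\|S_0\|_\infty\le3\sqrt v\,n^{(K-1)/2}$. Since $\|W^*\times_k\Theta_k\|_\infty\le\|\Theta_k\|\|W^*\|_\infty$ and $\|W^*\|_F/\sqrt R\to1$ in probability,

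$$\|S-S_0\|_\infty=o_p(n^{(K-1)/2}).\tag{10}$$

We have $\langle S,QS\rangle=b_r=\langle\Gamma,Q\rangle$. So for every pseudo-expectation of rank $s$,

$$b_s-\tilde{\mathbb E}\langle S,PS\rangle=\big(b_s-\tilde{\mathbb E}\langle\Gamma,P\rangle\big)-\tilde{\mathbb E}\langle SS^\top-\Gamma,\,P-Q\rangle.\tag{11}$$

Telescoping twice gives

$$P-Q=\sum_kQ_{<k}\otimes D_k\otimes Q_{>k}+\sum_{j<k}Q_{<j}\otimes D_j\otimes Q_{(j,k)}\otimes D_k\otimes P_{>k},\tag{12}$$

where subscripts such as $<k$ and $(j,k)$ denote Kronecker products over those ranges of modes. We bound the first bracket of (11) from below, and then the contributions of the two sums in (12).

*Step 1: the margin.* Let $\tau_k=\operatorname{tr}(P_kQ_k)$ and $T=\tilde{\mathbb E}\prod_k\tau_k$. Modulo the constraints,

$$\tau_k=\|P_kQ_k\|_F^2,\qquad r_k-\tau_k=\|(I-P_k)Q_k\|_F^2,\qquad s_k-\tau_k=\|P_k(I-Q_k)\|_F^2.$$

Products of sums of squares are sums of squares. Hence

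$$T\le\min\Big\{\frac R{r_k},\frac{R_s}{s_k}\Big\}\,\tilde{\mathbb E}\tau_k\le\min\{R,R_s\}.$$

Moreover, $\tilde{\mathbb E}\|D_k\|_F^2=(r_k-\tilde{\mathbb E}\tau_k)+(s_k-\tilde{\mathbb E}\tau_k)\le2n$.

If $R_s\ge R/2$, these relations give $(R-T)+(R_s-T)\ge R\omega/(2n)$. If $R_s<R/2$, then $R-T\ge R/2\ge R\omega/(4n)$. In both cases,

$$b_s-\tilde{\mathbb E}\langle\Gamma,P\rangle=\eta(R_s-T)+\eta\frac NR(R-T)\ge\frac{\eta\rho^K}4\,n^{K-1}\omega.\tag{13}$$

*Step 2: first-order terms.* Let $Y_k$ be the mode-$k$ unfolding of $S$ after applying $Q_i$ in every mode $i\ne k$. The $k$th term of the first sum in (12) contributes $\langle A_k,\tilde{\mathbb E}D_k\rangle$, where

$$A_k=Y_kY_k^\top-\frac R{r_k}\big(I+(v-1)Q_k\big).$$

With $S_0$ in place of $S$, this is a centered Wishart matrix of norm $O_p(n^{K/2})=o_p(n^{K-1})$. By (10), also $\|A_k\|=o_p(n^{K-1})$.

The choice of $\Theta_k$ makes the rows of $(I-Q_k)Y_k$ orthogonal to those of $W^*_{(k)}$, and $Q_kY_k$ is a multiple of $W^*_{(k)}$. So $A_k$ is block diagonal with respect to $Q_k$ and $I-Q_k$.

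Since $0\preceq\tilde{\mathbb E}P_k\preceq I$, the two diagonal blocks of $\tilde{\mathbb E}D_k$ are semidefinite. Their nuclear norms are $r_k-\tilde{\mathbb E}\tau_k$ and $s_k-\tilde{\mathbb E}\tau_k$. Thus

$$|\langle A_k,\tilde{\mathbb E}D_k\rangle|\le\|A_k\|\,\omega=o_p(n^{K-1})\,\omega.\tag{14}$$

*Step 3: second-order terms.* We have $\Gamma\preceq vI$, so $\sqrt v\,G$ is distributed as $S_0$ plus an independent centered Gaussian. By (C), Jensen's inequality and Lemma 4,

$$\mathbb E\,\nu(S_0S_0^\top-\Gamma)\le2v\,\mathbb E\,\nu(GG'^\top)\le Cv\ell^{-1/4}n^{K-1}=:\beta.$$

Consider the set of tensors $X$ with $\nu(XX^\top-\Gamma)\le2\beta$ and $\|X\|_\infty\le3\sqrt v\,n^{(K-1)/2}$. By Markov's inequality, it contains $S_0$ with probability at least $1/3$ for large $n$. The Euclidean distance from $S_0$ to this set has variance at most $v$, so it is $O_p(1)$. By (10), some $X$ in the set satisfies $\|S-X\|_\infty=o_p(n^{(K-1)/2})$. Lemma 2 now gives

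$$\nu(SS^\top-\Gamma)\le2\beta+\|S-X\|_\infty\big(\|S\|_\infty+\|X\|_\infty\big)=2\beta+o_p(n^{K-1}).\tag{15}$$

Combining (11)–(15), we obtain

$$b_s-\tilde{\mathbb E}\langle S,PS\rangle\ge\Big(\frac{\eta\rho^K}4-C\rho^{-K}\ell^{-1/4}-o_p(1)\Big)n^{K-1}\omega.$$

The $o_p(1)$ term depends on neither $s$ nor $\tilde{\mathbb E}$. For $C_0$ large, the bracket is positive with high probability, which proves (4). $\square$

For the rest of this section, fix $\varepsilon\in(0,1)$. Let $\Phi$ be the norm (3) with $\eta=\varepsilon/4$ and with $\ell$ as in Theorem 2.

### 3.2 Noisy Tensor Decomposition

Here every entry is observed once, so that $M=N$ and $y=W^*+\sigma G$. Theorem 2 of [21] bounds the mean squared error by a constant times $\sigma^2\bar r$. The next theorem identifies the best replacement for that bound.

**Theorem 3.** *Under Assumption 1, each of the following holds with high probability.*

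1. *For $f=\Phi$, every $\sigma>0$ and $\lambda=(1-p)\sigma/N$,*
$$\frac{\|\hat W-W^*\|_F^2}N\le\sigma^2(m^*+\varepsilon).$$
*With the rank-free choice $\lambda=\sigma/N$, the bound is $\sigma^2(2p+\varepsilon)$.*
2. *For any given sequence of regularizers $f$,*
$$\liminf_{\sigma\to0}\ \inf_{\lambda\ge0}\ \frac{\|\hat W-W^*\|_F^2}{\sigma^2N}\ge m^*-\varepsilon.$$

*Proof.* For $\lambda=\kappa\sigma/N$, the map $y\mapsto\hat W$ is a proximal map and hence 1-Lipschitz. It sends $W^*+\sigma\kappa S$ to $W^*$ for every $S\in\partial\Phi(W^*)$. So $\|\hat W-W^*\|_F\le\sigma\operatorname{dist}(G,\kappa\partial\Phi(W^*))$, and part 1 follows from (9).

For part 2, fix $W^*$ and $G$. Take any sequence $\sigma\to0$, with arbitrary values of $\lambda$, along which $(\hat W-W^*)/\sigma$ stays bounded. Along a subsequence, $S_\sigma=G-(\hat W-W^*)/\sigma$ converges to some $S$.

By optimality, $S_\sigma$ is a nonnegative multiple of a subgradient at $\hat W$. So $\langle S_\sigma,X-\hat W\rangle\le0$ whenever $f(X)\le f(\hat W)$. If $W^*$ minimizes $f$, this applies to every $X$ with $f(X)\le f(W^*)$. Otherwise it applies eventually to each $X$ with $f(X)<f(W^*)$, and such points are dense in the sublevel set. In both cases $S\in\mathcal D^\circ$.

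The limit inferior is therefore at least $\operatorname{dist}^2(G,\mathcal D^\circ)/N$, and Theorem 1 applies. $\square$

### 3.3 Random Gaussian Design

Now $\mathfrak X$ has independent standard Gaussian entries and is independent of $W^*$. Put $m=M/N$. We say that $f$ *recovers* $W^*$ if $W^*$ is the unique minimizer of $f(W)$ subject to $\mathfrak X(W)=\mathfrak X(W^*)$.

**Theorem 4.** *Under Assumption 1, each of the following holds with high probability.*

1. *If $m\le m^*-\varepsilon$, then any given sequence of regularizers fails to recover $W^*$.*
2. *If $m\ge m^*+\varepsilon$, then $\Phi$ recovers $W^*$.*
3. *If $m>m^*+\varepsilon$, $m$ is bounded and $\sigma>0$, then every solution of (5) with $f=\Phi$ and $\lambda=(1-p)\sigma/\sqrt M$ satisfies*
$$\|\hat W-W^*\|_F^2\le\frac{4\sigma^2m\,(m^*+\varepsilon)}{(m-m^*-\varepsilon)^2}.$$

*Proof.* Recovery is equivalent to $\mathcal D\cap\ker\mathfrak X=\{0\}$. For $M\le\delta$, this event has conditional probability at most $4\exp(-(\delta-M)^2/(16\delta))$. This is the kinematic bound of [1], in the form stated in [14, Corollary 4]. Part 1 follows from Theorem 1.

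Let $\psi$ be the support function of $(1-p)\partial\Phi(W^*)$. Then

$$\psi(\Delta)\le(1-p)\big(\Phi(W^*+\Delta)-\Phi(W^*)\big).\tag{16}$$

Put $d=(m^*+3\varepsilon/4)N$. By (1) and (9), with high probability over $W^*$,

$$\mathbb E_G\max_{\|\Delta\|_F=1}\big(\langle G,\Delta\rangle-\psi(\Delta)\big)\le\mathbb E_G\operatorname{dist}\big(G,(1-p)\partial\Phi(W^*)\big)\le\sqrt d.$$

We use Gordon's comparison inequality [10] in the following form. Let $B$ be a standard Gaussian matrix with $M$ rows and $g$ a standard Gaussian vector. For a continuous function $\psi$ on a compact subset of the sphere of radius $a$,

$$\mathbb E\min_x\big(\|Bx\|_2+\psi(x)\big)\ge a\sqrt{M-1}-\mathbb E\max_x\big(\langle g,x\rangle-\psi(x)\big).$$

The minimum is an $a$-Lipschitz function of $B$. Applying this to the vectors $(\Delta,-\sigma)$ with $\|\Delta\|_F=t$ gives

$$\min_{\|\Delta\|_F=t}\big(\|\mathfrak X(\Delta)-\xi\|_2+\psi(\Delta)\big)\ge\sqrt{t^2+\sigma^2}\,\big(\sqrt M-O_p(1)\big)-t\sqrt d.\tag{17}$$

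For part 2, take $\sigma=0$ and $t=1$. The right-hand side is positive with high probability, so $\psi>0$ on $\ker\mathfrak X\setminus\{0\}$. Recovery follows from (16).

For part 3, we argue as in [20]. Let $\hat\Delta=\hat W-W^*$ and $\gamma=\sigma\sqrt M$. Optimality and (16) give

$$\tfrac12\|\mathfrak X(\hat\Delta)-\xi\|_2^2+\gamma\psi(\hat\Delta)\le\tfrac12\|\xi\|_2^2.$$

Since $x^2/2\ge\gamma x-\gamma^2/2$, both $\Delta=\hat\Delta$ and $\Delta=0$ satisfy

$$\|\mathfrak X(\Delta)-\xi\|_2+\psi(\Delta)\le\frac{\|\xi\|_2^2+\gamma^2}{2\gamma}=\gamma+O_p(\sigma).\tag{18}$$

By convexity, so does the segment between them.

Put $\bar m=m^*+\varepsilon$ and $t=2\sigma\sqrt{m\bar m}/(m-\bar m)$. Then $\sqrt{m(t^2+\sigma^2)}-t\sqrt{\bar m}=\sigma\sqrt m$, and $\sigma=O(t)$ because $m$ is bounded. So the right-hand side of (17) is at least $\gamma+ct\sqrt N-O_p(t)$, for some $c>0$ depending on $\varepsilon$. With high probability this exceeds the bound in (18). The segment then misses the sphere of radius $t$, and $\|\hat\Delta\|_F<t$. $\square$

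## 4 Numerical illustration

We report no simulations. The table evaluates the limiting fractions for balanced tensors of order three. The row for the overlapped norm is the lower bound of [14, Theorem 3], applied to the present model.

| Normalized rank $\bar r$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| Measurements needed by the overlapped norm, at least | 0.1 | 0.2 | 0.3 | 0.5 |
| Optimal convex threshold $m^*$ | 0.0020 | 0.0159 | 0.0533 | 0.2344 |
| Parameters $p$ | 0.001 | 0.008 | 0.027 | 0.125 |

Tomioka et al. also point out that the overlapped norm performs poorly when only one mode has low rank. For rank $(r,n,n)$ the normalized rank is at least $4/9$, however small $r/n$ is. For fixed $r/n\ge\rho$, the norm $\Phi$ succeeds at the fraction $2r/n-(r/n)^2+\varepsilon$, without being told which mode has low rank.

## 5 Conclusion

For random Tucker tensors of order at least three and proportional ranks, the limit of convex regularization is $2p-p^2$. This holds both for recovery from Gaussian measurements and for denoising at small noise. Semidefinite norms of polynomial size come arbitrarily close to the limit.

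Several questions remain. The degree of the polynomial grows as $\varepsilon$ and $\rho$ decrease, so the construction is not a practical algorithm. Theorem 1 also holds for slowly growing ranks, but our matching upper bound needs Assumption 1 and uses the randomness of the core. The lower bound does not concern regularizers built from the data, such as that of [23]. Finally, the completion experiments of [21] sample entries, and we have not determined the optimal convex threshold for that design.
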